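\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\U}{\mathsf{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Estimating the Indirect Rate-Distortion Function Without Learning the Reduced Distortion Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The indirect rate-distortion function (iRDF) is the limit of compression when the encoder sees only an observation of the source. The existing data-driven estimator of the iRDF first learns the reduced distortion measure by regression. We ask whether this step is necessary, and answer the question for the jointly Gaussian model with quadratic distortion, a whitened $p$-dimensional observation, and a source of dimension $k\le p$. Learning the reduced distortion measure, or any useful code, takes order $p$ samples. The entire iRDF curve, however, can be estimated from $\sqrt{pk}\,k^{-o(1)}$ samples, and not from fewer. We determine the minimax error up to universal constants for all sample sizes and all such dimensions. Below the threshold we find its exact limit, which is a staircase function of the exponent of the sample size. For sources of unrestricted dimension, the rate replaces $k$: order $\sqrt{pR}$ samples suffice for the curve up to $R$ nats, and the exponent of $R$ cannot be lowered.
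\end{abstract}

\section{Introduction}
In the indirect rate distortion problem of Dobrushin and Tsybakov \cite{DT}, an encoder compresses an observation $X$, and the reproduction $Y$ is judged by its distortion $d(S,Y)$ from a hidden source $S$. The model describes remote sensing and task-oriented compression \cite{LSZP,EC}. Its fundamental limit, the indirect rate-distortion function (iRDF), equals the ordinary rate-distortion function of $X$ under the reduced distortion measure \cite{DT,WZ,Wit}
\begin{align}
\bar d(x,y)=\E[d(S,y)\mid X=x].
\end{align}

Ordinary rate-distortion functions can be estimated from samples by neural methods \cite{YM,LHB}; see \cite{survey} for a survey. The indirect problem has the additional obstacle that $\bar d$ is unknown. Yu, Sun and Zhang \cite{YSZ} address it with their NEIRD algorithm, which fits $\bar d$ by quadratic loss minimization and solves the rate distortion problem for the fitted measure. They give a consistency analysis without rates, and test the method on jointly Gaussian models, including one with a white $120$-dimensional observation and a $6$-dimensional source. This leaves a basic question: \emph{must the reduced distortion measure be learned in order to know the iRDF?} If not, a small dataset could reveal how well a sensor can perform long before there are enough data to design its code.

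In this work, we answer the question for the Gaussian model of \cite{YSZ} with known observation covariance. Let $p\ge k$ be the dimensions of the observation and the source, and let $n$ be the number of samples. When $n=o(p)$, the measure $\bar d$ cannot be learned, and no learned code of any rate does appreciably better than sending nothing (Proposition~\ref{prop:learn}). Nevertheless, the minimax error in distortion per source component, taken uniformly along the curve, is of order
\begin{align}\label{eq:rate}
\min\left\{1,\ \frac{\log^2(1+\sqrt\tau)}{\log^2(1+k)}+\frac1{\sqrt{nk}}\right\},\qquad \tau=\frac{\sqrt{pk}}{n}
\end{align}
(Theorem~\ref{thm:rate}). If $\tau=k^{\gamma+o(1)}$ with $1/(j+1)<\gamma<1/j$, the error converges to a constant that depends only on $j$, and we identify this constant (Theorem~\ref{thm:stair}). If the source has bounded total variance but arbitrary dimension, the curve up to $R$ nats is governed by $\sqrt{pR}/n$ instead (Theorem~\ref{thm:free}).

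For $k=1$ the problem amounts to estimating the explained variance in linear regression, where the gap between $\sqrt p$ and $p$ is known from Dicker \cite{Dicker}, Verzelen and Gassiat \cite{VG}, and Kong and Valiant \cite{KV18}. For $k>1$ the iRDF depends nonsmoothly on all the singular values of the regression matrix. The closest work is that of Th\'epaut and Verzelen \cite{TV}, who estimate Schatten norms and singular values of a matrix observed in additive white noise of known variance. They identify the geometric mean of the dimensions as the critical scale, gain a logarithmic factor by polynomial approximation when the singular values do not exceed that scale, and prove lower bounds. Here the noise in each sample has dependent entries and unknown covariance, and we obtain matching bounds at every signal-to-noise ratio, as well as exact limits below the critical scale.

Our proofs follow the method of polynomial approximation and moment matching \cite{LNS,CL,WY}. Unbiased estimation of spectral moments was used for covariance matrices in \cite{KV17}, and Chebyshev moments with derivative-based variance bounds for quantum states in \cite{BST}. Moment-matched spectra underlie the lower bounds of \cite{TV,FOW,Yang}. The two estimates on which our results rest, Lemmas~\ref{lem:var} and~\ref{lem:tv}, are proved in full.

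\section{Problem Formulation}
Consider the model
\begin{align}\label{eq:model}
X\sim\mathcal N(0,I_p),\qquad S=HX+W\in\mathbb R^k,\qquad d(s,y)=\|s-y\|^2,
\end{align}
where $W\sim\mathcal N(0,K_W)$ is independent of $X$. Both $H$ and $K_W$ are unknown, and we are given $n$ i.i.d.\ samples $(x_i,s_i)_{i=1}^n$. Any known nonsingular observation covariance reduces to $I_p$ by whitening. The source covariance is $K_S=HH^T+K_W$, and $\bar d(x,y)=\tr K_W+\|Hx-y\|^2$.

Logarithms are natural. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

We describe the iRDF curve by its distortion-rate form $D(R)$, which is finite for every $R\ge0$. Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $M=HH^T$. Reverse water-filling applied to $HX$ gives \cite{WZ,LSZP}
\begin{align}\label{eq:D}
D(R)=\tr K_S-\max\Big\{\sum_i\sigma_i(1-e^{-2\rho_i}):\ \rho_i\ge0,\ \sum_i\rho_i\le R\Big\}.
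\end{align}
For $p\ge k$, let $\cP_{k,p}$ be the set of models \eqref{eq:model} with $K_S\preceq I_k$. In this class $\|H\|\le1$. Our main object is the minimax error
\begin{align}
\cE(n,p,k)=\inf_{\widehat D}\sup_{P\in\cP_{k,p}}\frac1k\,\E\sup_{R\ge0}|\widehat D(R)-D(R)|.
\end{align}

It is convenient to pass to the Lagrangian. For a water level $\theta\in[0,1]$, \eqref{eq:D} yields
\begin{align}\label{eq:G}
G(\theta):=\inf_{R\ge0}[D(R)+2\theta R]=\tr K_S-\sum_{i=1}^k\psi_\theta(\sigma_i),
\end{align}
where
\begin{align}
\psi_\theta(\sigma)=\Big(\sigma-\theta-\theta\log\frac\sigma\theta\Big)\mathbf 1\{\sigma>\theta\},\qquad \psi_0(\sigma)=\sigma.
\end{align}
In the notation of \cite{YSZ}, $G(\theta)=F(\lambda)/\lambda$ with $\lambda=1/(2\theta)$. Since $D$ is convex and nonincreasing and all $\sigma_i\le1$,
\begin{align}\label{eq:dual}
D(R)=\sup_{\theta\in[0,1]}[G(\theta)-2\theta R].
\end{align}
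The transforms in \eqref{eq:G} and \eqref{eq:dual} do not increase uniform distances. Hence $k\cE$ is also the minimax error for estimating $G$ uniformly on $[0,1]$.

Finally, define the approximation errors
\begin{align}
\epsilon_j(\theta)=\min_{\deg g\le j}\ \max_{\sigma\in[0,1]}|\psi_\theta(\sigma)-g(\sigma)|,\qquad e_j=\max_{\theta\in[0,1]}\epsilon_j(\theta),
\end{align}
where $g$ ranges over polynomials. The maximum over $\theta$ exists because $\psi_\theta(\sigma)$ is jointly continuous.

\section{Polynomial Estimator and Minimax Analysis}
We first quantify the cost of learning $\bar d$. We then construct an estimator that avoids this cost and prove its optimality.

\subsection{Cost of Learning the Reduced Distortion Measure}
\begin{prop}\label{prop:learn}
Fix $H_0$ and $K_W$, let $n\le p$, and put $H=H_0O$ with $O$ a Haar orthogonal matrix. All these models have the same iRDF. With expectations also taken over $O$, the following hold.
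\begin{enumerate}
\item Every estimate $g$ of $\bar d$ satisfies, for every $y$ and a fresh observation $X$,
\[
\E\big(g(X,y)-\bar d(X,y)\big)^2\ge4(1-n/p)\,y^TMy.
\]
\item Every code designed from the dataset, of any rate and blocklength, has expected distortion per letter at least
\[
D(0)-\frac np\,[D(0)-D(\infty)].
\]
\end{enumerate}
\end{prop}
\begin{proof}
Let $\Pi$ project onto the span of $x_1,\dots,x_n$, and let $\bar H$ be the posterior mean of $H$. Given the $x_i$, the map $H\mapsto H(2\Pi-I)$ preserves the prior and all the vectors $Hx_i$. Therefore $\bar H=\E[H\Pi\mid\text{data}]$. Since $\Pi$ is independent of $H$ and $\E\Pi=(n/p)I$, Jensen's inequality gives
\begin{align}\label{eq:post}
\E\|\bar H^Ty\|^2\le (n/p)\,y^TMy.
\end{align}
The part of $\bar d(x,y)$ that is odd in $x$ is $-2y^THx$. Odd and even functions of $X$ are orthogonal, so the error in 1) is at least $4\E\|(H-\bar H)^Ty\|^2$. Now apply \eqref{eq:post}.

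The observations to be encoded are independent of $H$ and of the dataset. Given these observations and the dataset, the conditional mean of a source letter is thus $\bar H$ times its observation. The distortion is therefore at least $\tr K_S-\E\|\bar H\|_F^2\ge\tr K_S-(n/p)\tr M$, which is 2).
\end{proof}

The obstruction lies in the singular vectors of $H$, which do not appear in \eqref{eq:G}. This suggests estimating polynomials in the singular values directly.

\subsection{Estimation Algorithm}
The matrices $Z_i=s_ix_i^T$ have mean $H$. Write a polynomial $f$ on $\mathbb R^{k\times p}$ of degree at most $n$ as $f(H)=\sum_q A_q[H,\dots,H]$, with $A_q$ symmetric and $q$-linear. Its unbiased estimator \cite{Hoef} is
\begin{align}
\U[f]=\sum_q\binom nq^{-1}\sum_{i_1<\dots<i_q}A_q[Z_{i_1},\dots,Z_{i_q}].
\end{align}
Let $T_m$ be the Chebyshev polynomial of the first kind. For even $m$,
\[
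f_m(H)=\sum_{i=1}^kT_m(\sqrt{\sigma_i}/2)
\]
is a polynomial of degree $m$ in $H$.

Put $\phi_\theta(x)=\psi_\theta(x^2)$ for $|x|\le2$. This even function has a Lipschitz derivative, and
\[
\phi_\theta''(x)=(2+2\theta/x^2)\mathbf 1\{x^2>\theta\}\quad\text{almost everywhere}.
\]
Consequently $h_\theta(\omega)=\phi_\theta(2\cos\omega)$ has a second derivative whose supremum and total variation are bounded uniformly in $\theta$. Three integrations by parts give
\begin{align}\label{eq:coef}
h_\theta(\omega)=\sum_{m\text{ even}}c_m(\theta)\cos m\omega,\qquad \sup_\theta|c_m(\theta)|\lesssim m^{-3}\quad(m\ge2).
\end{align}
For an integer $J\ge1$, let $w_m=\min\{1,(2-m/J)_+\}$ and define the polynomial $g_\theta$ by
\[
g_\theta(x^2)=\sum_{m\text{ even}}w_mc_m(\theta)T_m(x/2).
\]
Uniformly over $\theta,\sigma\in[0,1]$,
\begin{align}\label{eq:approx}
|g_\theta(\sigma)-\psi_\theta(\sigma)|\lesssim J^{-2},\qquad |g_\theta'(\sigma)|\lesssim1.
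\end{align}
The first bound follows from \eqref{eq:coef}. For the second, the weights $w_m$ define the de la Vall\'ee Poussin mean, which is twice one Fej\'er mean minus another. It commutes with differentiation and increases uniform norms by a factor of at most $3$. Since $\arccos(x/2)$ is smooth on $[-1,1]$, the function $x\mapsto g_\theta(x^2)$ has a uniformly bounded second derivative there. Its first derivative $2xg_\theta'(x^2)$ vanishes at $0$, and hence is $O(|x|)$.

The resulting estimator is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Polynomial estimator of the iRDF}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $(x_i,s_i)_{i=1}^n$ and an integer $1\le J\le n/2$
\STATE Compute $\U[f_m]$ for all even $m$ with $0\le m<2J$
\STATE $\widehat G(\theta)\leftarrow\frac1n\sum_i\|s_i\|^2-\sum_mw_mc_m(\theta)\U[f_m]$
\RETURN $\widehat D(R)=\sup_{\theta\in[0,1]}[\widehat G(\theta)-2\theta R]$
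\end{algorithmic}
\end{algorithm}

\subsection{Variance Analysis}
Let $\Xi_i=Z_i-H$. Substituting $Z_i=H+\Xi_i$ gives
\begin{align}
\U[f]-f(H)=\sum_{a\ge1}\U_a[f],\qquad
\U_a[f]=\frac1{a!\binom na}\sum_{i_1<\dots<i_a}\nabla^af(H)[\Xi_{i_1},\dots,\Xi_{i_a}].
\end{align}
Terms with different index sets are orthogonal. By the Gaussian fourth moment formula,
\[
\operatorname{Var}(S^TBX)=\tr(B^TK_SB)+\tr(BH^TBH^T)\le2\|B\|_F^2.
\]
So the covariance operator of $\Xi_i$ is at most $2I$, and its $a$th tensor power is at most $2^aI$. Using $a!\binom na\ge(n/e)^a$, we obtain
\begin{align}\label{eq:hoef}
\E\,\U_a[f]^2\le\Big(\frac{2e}n\Big)^a\frac{\|\nabla^af(H)\|_{\rm HS}^2}{a!}.
\end{align}
Here the squared Hilbert--Schmidt norm of a multilinear form is its second moment at independent standard Gaussian arguments. For a $k\times p$ matrix $A$, write $\widetilde A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$.

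\begin{lem}\label{lem:loop}
Let $p\ge k$. Let $B_1,\dots,B_a$ be square matrices of size $k+p$ with $\|B_i\|\le1$, and let $\Gamma_1,\dots,\Gamma_a$ be independent standard Gaussian $k\times p$ matrices. For a permutation $\pi$ of $\{1,\dots,a\}$, put $V_\pi=\tr(B_1\widetilde\Gamma_{\pi(1)}\cdots B_a\widetilde\Gamma_{\pi(a)})$. Then
\[
\E\Big(\sum_\pi V_\pi\Big)^2\le a!\,16^a(pk)^{a/2}\big(1+a/\sqrt k\big)^a.
\]
\end{lem}
\begin{proof}
By relabeling, the left side is $a!\sum_\pi\E[V_{\rm id}V_\pi]$. Split each $\widetilde\Gamma_i$ into its two nonzero blocks. This writes $V_{\rm id}V_\pi$ as a sum of $4^a$ products of two traces. Each trace contains every $\Gamma_i$ once, possibly transposed. Cyclically consecutive Gaussian factors are separated by a block of some $B_l$, which we call a \emph{segment}.

Fix one such product. Taking its expectation identifies the row indices of the two occurrences of $\Gamma_i$, and likewise the column indices. This leaves $a$ summation indices of range $k$ and $a$ of range $p$. Each joins an end of a segment in the first trace to an end of a segment in the second. The segments thus form closed loops that alternate between the two traces, and the expectation factors over the loops.

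The factor of a loop is the trace of a product of contractions. Its absolute value is at most $k$ if the loop contains a row index, and at most $p$ otherwise. Each loop contains at least two indices, so at most $a/2$ loops are of the second kind. If there are $\ell$ loops, the expectation is at most $k^\ell(p/k)^{a/2}$ in absolute value.

Call a cyclic position $i$ a \emph{break} if $\pi(i+1)-\pi(i)\not\equiv\pm1\pmod a$, and let $c(\pi)$ count the breaks. In a loop with just one segment from each trace, the two segments lie between the same Gaussian factors. Hence a segment of the second trace at a break shares its loop with another segment of that trace. It follows that $\ell\le a-c(\pi)/2$, so
\[
|\E[V_{\rm id}V_\pi]|\le4^a(pk)^{a/2}k^{-c(\pi)/2}.
\]
Now choose $\pi(1),\dots,\pi(a)$ in order. There are $a$ choices at the first step. At each later step, at most two choices avoid a break and at most $a$ create one. Thus
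\[
\sum_\pi k^{-c(\pi)/2}\le a\big(2+a/\sqrt k\big)^{a-1}\le4^a\big(1+a/\sqrt k\big)^a.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:var}
Let $t=\sqrt{120\tau}$. For every model in $\cP_{k,p}$, every even $m\le n$ and $1\le a\le m$,
\begin{align}\label{eq:var}
\big(\E\,\U_a[f_m]^2\big)^{1/2}\le\binom ma t^a\big(1+a/\sqrt k\big)^{a/2}.
\end{align}
Moreover, $\E\,\U_1[f_m]^2\lesssim m^2k/n$.
\end{lem}
\begin{proof}
The eigenvalues of $\widetilde H$ are $\pm\sqrt{\sigma_i}$ and $p-k$ zeros. So $f_m(H)$ equals $\frac12\tr T_m(\widetilde H/2)$ up to an additive constant. For small $z$, the Chebyshev generating functions give
\begin{align*}
-\tr\log\big((1+z^2)I-z\widetilde H\big)&=\sum_{m\ge1}\frac{2z^m}m\tr T_m(\widetilde H/2),\\
Q:=\big((1+z^2)I-z\widetilde H\big)^{-1}&=\sum_{l\ge0}z^lQ_l.
\end{align*}
An eigenvalue $2\cos\omega\in[-1,1]$ of $\widetilde H$ corresponds to the eigenvalue $\sin((l+1)\omega)/\sin\omega$ of $Q_l$. Hence $\|Q_l\|\le2/\sqrt3$.

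In the direction $A$, the derivative of the first generating function is $z\tr(Q\widetilde A)$, and that of $Q$ is $zQ\widetilde AQ$. Differentiating $a$ times and comparing coefficients yields
\[
\nabla^af_m(H)[A_1,\dots,A_a]=\frac m{4a}\sum_{l_1+\dots+l_a=m-a}\ \sum_\pi\tr\big(Q_{l_1}\widetilde A_{\pi(1)}\cdots Q_{l_a}\widetilde A_{\pi(a)}\big).
\]
The outer sum has $\binom{m-1}{a-1}=\frac am\binom ma$ terms. By Lemma~\ref{lem:loop} and the triangle inequality,
\[
\|\nabla^af_m(H)\|_{\rm HS}^2\le\binom ma^2a!\,\Big(\frac{64}3\Big)^a(pk)^{a/2}\big(1+a/\sqrt k\big)^a.
\]
Since $128e/3<120$, \eqref{eq:hoef} gives \eqref{eq:var}. Finally, $\nabla f_m(H)$ is $m/2$ times the upper right $k\times p$ block of $Q_{m-1}$. Its Frobenius norm is at most $m\sqrt k$, which gives the last claim.
\end{proof}

\subsection{Indistinguishable Models}
Fix an integer $1\le r\le k$ and a number $0<b<1$. For a probability measure $\mu$ on $[0,b]$, draw $\sigma_1,\dots,\sigma_r$ i.i.d.\ from $\mu$. Independently, draw independent uniform orthonormal frames $(u_i)_{i\le r}$ in $\mathbb R^k$ and $(v_i)_{i\le r}$ in $\mathbb R^p$. Set
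\begin{align}\label{eq:prior}
H=\sum_{i=1}^r\sqrt{\sigma_i}\,u_iv_i^T,\qquad K_W=I_k-HH^T.
\end{align}
These models lie in $\cP_{k,p}$. Let $P_\mu$ be the resulting mixture law of the dataset, and put
\[
N=\sqrt{(k-r+1)(p-r+1)},\qquad\beta_i=b\,\frac{n+1+2i}{N+2i},\qquad\beta=b\max\Big\{1,\frac{n+1}N\Big\}.
\]
Note that $\beta_i\le\beta$ for all $i\ge0$.

\begin{lem}\label{lem:tv}
If $\beta<1$ and $\mu,\nu$ have the same moments up to order $j$, then
\[
\TV(P_\mu,P_\nu)\le\frac{r\,\beta_0\beta_1\cdots\beta_j}{2\sqrt{1-\beta^2}}.
\]
\end{lem}
\begin{proof}
Change the laws of $\sigma_1,\dots,\sigma_r$ from $\mu$ to $\nu$ one at a time. In step $i$, reveal all triples $(\sigma_l,u_l,v_l)$ with $l\ne i$; this can only increase the total variation distance. The coordinates of the samples along the revealed vectors are then independent of the other coordinates, and their law is unaffected by the step. The other coordinates follow \eqref{eq:prior} with a single term, in dimensions $k'=k-r+1$ and $p'=p-r+1$. It suffices to bound the distance in this rank-one model and multiply by $r$.

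Let $\Lambda_{\sigma,u,v}$ be the likelihood ratio of the $n$ samples with respect to independent standard Gaussian $S$ and $X$, and let $\E_0$ denote expectation under the latter law. If $\|A\|,\|A'\|<1$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Therefore
\[
\E_0[\Lambda_{\sigma,u,v}\Lambda_{\sigma',u',v'}]=\big(1-\sqrt{\sigma\sigma'}\,\langle u,u'\rangle\langle v,v'\rangle\big)^{-n}.
\]
Expand in a power series and average over independent uniform $u,u',v,v'$. Odd powers vanish, and $\E\langle u,u'\rangle^{2l}=(2l-1)!!/\prod_{i=0}^{l-1}(k'+2i)$. The result is $\sum_l\alpha_l(\sigma\sigma')^l$, where
\[
\alpha_l=\frac{((2l-1)!!)^2}{(2l)!}\prod_{i=0}^{l-1}\frac{(n+2i)(n+2i+1)}{(k'+2i)(p'+2i)}\le\prod_{i=0}^{l-1}\Big(\frac{n+1+2i}{N+2i}\Big)^2.
\]
Here we used $(k'+2i)(p'+2i)\ge(N+2i)^2$. The squared $L^2$ distance between the two mixture likelihood ratios is thus
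\[
\sum_{l>j}\alpha_l\Big(\int\sigma^l\,d(\mu-\nu)\Big)^2\le\sum_{l>j}\alpha_lb^{2l}\le\frac{(\beta_0\cdots\beta_j)^2}{1-\beta^2}.
\]
Total variation is at most half the $L^2$ distance.
\end{proof}

Under \eqref{eq:prior} we have $G(\theta)=k-\sum_{i\le r}\psi_\theta(\sigma_i)$. Let $G_\mu$ and $G_\nu$ be its two prior means. Every estimator satisfies
\[
\E_\mu|\widehat G-G_\mu|+\E_\nu|\widehat G-G_\nu|\ge|G_\mu-G_\nu|\,(1-\TV(P_\mu,P_\nu)).
\]
Let $\varsigma\le b$ be the larger of the standard deviations of $\psi_\theta$ under $\mu$ and $\nu$. The worst-case error over the models \eqref{eq:prior} then satisfies
\begin{align}\label{eq:lecam}
\sup_P\E|\widehat G-G(\theta)|\ge\frac r2\Big|\int\psi_\theta\,d(\mu-\nu)\Big|\,(1-\TV(P_\mu,P_\nu))-\varsigma\sqrt r.
\end{align}
We use the following standard duality \cite{LNS,CL}. For a continuous function on a compact interval, there are two probability measures with equal moments up to order $j$ whose integrals of the function differ by twice its best uniform approximation error of degree $j$. Since $\psi_{b\theta}(b\sigma)=b\psi_\theta(\sigma)$, for every $\theta$ and $j$ there are such measures on $[0,b]$ with
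\begin{align}\label{eq:lower}
\sup_P\E|\widehat G-G(b\theta)|\ge b\big[r\,\epsilon_j(\theta)(1-\TV(P_\mu,P_\nu))-\sqrt r\big].
\end{align}
We also need a classical type of estimate, whose short proof we include.

\begin{lem}\label{lem:kink}
For $j\ge1$, $\epsilon_j(1/2)\gtrsim j^{-2}$.
\end{lem}
\begin{proof}
Since $\psi_{1/2}$ is not a polynomial, we may assume that $j$ is large. With $x=2\sigma-1$, the function $\psi_{1/2}(\sigma)-(x^2+x|x|)/8$ has a Lipschitz second derivative. By Jackson's theorem its approximation error is $O(j^{-3})$. It remains to treat $x|x|$. Put $x=\sin\omega$, so that
\[
x|x|=-\frac8\pi\sum_{m\text{ odd}}\frac{\sin m\omega}{m(m^2-4)}.
\]
The function $\sum_{|l|<j}(1-|l|/j)\sin((2j+l)\omega)$ is the Fej\'er kernel times $\sin2j\omega$, so its $L^1$ norm over a period is at most $2\pi$. It is orthogonal to trigonometric polynomials of degree at most $j$. Its inner product with the series above has magnitude $\gtrsim j^{-2}$, because all the contributing terms have the same sign.
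\end{proof}

\subsection{Minimax Analysis}
\begin{thm}\label{thm:rate}
For all $n\ge1$ and $p\ge k\ge1$, with $\tau=\sqrt{pk}/n$,
\[
\cE(n,p,k)\asymp\min\left\{1,\ \frac{\log^2(1+\sqrt\tau)}{\log^2(1+k)}+\frac1{\sqrt{nk}}\right\}.
\]
\end{thm}
\begin{proof}
Put $L=\log(1+k)$, and note that $L\le\sqrt k$.

\emph{Upper bound.} Let $t=\sqrt{120\tau}\ge\sqrt{k/n}$ and
\[
J=\Big\lfloor\frac{L}{16\log(1+t)}\Big\rfloor.
\]
We have $\log(1+t)\asymp\log(1+\sqrt\tau)$. If $J=0$, the claimed rate is of order one and $\widehat D=0$ attains it. Otherwise we use Algorithm~\ref{alg}, and it suffices to bound its error by $O(J^{-2}+(nk)^{-1/2})$.

The estimate of $\tr K_S$ has variance at most $2k/n$. By \eqref{eq:approx}, the bias of $\widehat G$ is $O(k/J^2)$ uniformly in $\theta$. Put $f^\theta(H)=\tr g_\theta(HH^T)=\sum_mw_mc_m(\theta)f_m(H)$ and
\[
\Delta_a=\frac1k\,\E\sup_\theta|\U_a[f^\theta]|.
\]
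It remains to check that $2J\le n$ and to bound $\sum_{a\ge1}\Delta_a$. By \eqref{eq:coef},
\begin{align}\label{eq:sum}
\Delta_a\lesssim\frac1k\sum_{\substack{2\le m<2J\\ m\text{ even}}}m^{-3}\big(\E\,\U_a[f_m]^2\big)^{1/2}.
\end{align}

Suppose first that $t>1$, so that $2J\le L/4$. Since $J\ge1$, we have $t\le k^{1/16}$, and hence $n\ge k/t^2\ge\sqrt k\ge2J$. For $m<2J\le\sqrt k$, the sum of the bounds \eqref{eq:var} over $a$ is at most
\[
(1+2t)^m\le(1+t)^{4J}\le e^{L/4}.
\]
Thus $\sum_a\Delta_a\lesssim k^{-3/4}\lesssim L^{-2}\le J^{-2}$.

Suppose now that $t\le1$. Then $J\asymp L/t$ and $2J\le L/(4t)\le n$. The last claim of Lemma~\ref{lem:var} and \eqref{eq:sum} give $\Delta_1\lesssim(nk)^{-1/2}$.

For $a\ge3$, put $x=mt\le L/4$. We have $(1+a/\sqrt k)^{a/2}\le2^{a/2}[1+(a/\sqrt k)^{a/2}]$ and $a^a\le e^aa!$. So the sum of the bounds \eqref{eq:var} over $a\ge3$ is at most
\[
\sum_{a\ge3}\frac{(2x)^a}{a!}+\sum_{a\ge3}\frac{(3xk^{-1/4})^a}{\sqrt{a!}}\lesssim x^3e^{2x}\lesssim m^3t^3\sqrt k,
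\]
where we used that $xk^{-1/4}$ is bounded. By \eqref{eq:sum},
\[
\sum_{a\ge3}\Delta_a\lesssim Jt^3/\sqrt k\lesssim Lt^2/\sqrt k\lesssim t^2/L^2.
\]

For $a=2$, choose an orthogonal projection $\Pi$ of rank $k$ with $H=H\Pi$. Since
\[
(H+A)(H+A)^T=(H+A\Pi)(H+A\Pi)^T+A(I-\Pi)A^T,
\]
we have
\[
\nabla^2f^\theta(H)[A,B]=\nabla^2f^\theta(H)[A\Pi,B\Pi]+2\tr\big(g_\theta'(M)A(I-\Pi)B^T\big).
\]
The first term is the one that arises for the pair $(S,\Pi X)$, which is a model in $\cP_{k,k}$. By \eqref{eq:var} with $p=k$ and \eqref{eq:sum}, its contribution to $\Delta_2$ is
\[
\lesssim\frac{\log(2J)}n\le\frac{L+\sqrt{n/k}}n\lesssim\frac{t^2}{L^2}+\frac1{\sqrt{nk}},
\]
because $1/n\le t^2/k$. In an orthonormal eigenbasis $(y_i)$ of $M$, the second term is a combination of the $k$ symmetric forms $y_i^TA(I-\Pi)B^Ty_i$. These forms do not depend on $\theta$, and each has Hilbert--Schmidt norm at most $\sqrt p$. Their coefficients are bounded by \eqref{eq:approx}. By \eqref{eq:hoef}, the contribution to $\Delta_2$ is $\lesssim\sqrt p/n=\tau/\sqrt k\lesssim t^2/L^2$. This proves the upper bound.

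\emph{Lower bound.} First take $H=0$ and $K_S=I_k$ or $(1-\delta)I_k$, with $\delta=c/\sqrt{nk}$. The relative entropy between the two dataset laws is $O(c^2)$, while the values of $D(0)/k$ differ by $\delta$. For small $c$, Pinsker's inequality and the two-point bound give $\cE\gtrsim(nk)^{-1/2}$.

For the other term, use \eqref{eq:prior} with $r\le\lceil k/2\rceil$ and $b=\min\{1,\tau\}/8$, and consider the water level $b/2$. Then $N\ge\sqrt{pk}/2$, so $(n+1)/N\le4/\tau$ and $\beta\le1/2$.

Let $k$ exceed a large universal constant $k_0$. Take
\[
r=\lceil k/2\rceil,\qquad\kappa=\max\{2,\min\{\tau,\sqrt k\}\},\qquad j=\Big\lceil\frac{2\log k}{\log\kappa}\Big\rceil\le\sqrt k.
\]
For $i\le j$,
\[
\beta_i\le\min\Big\{\frac12,\ \frac18\Big(\frac4\tau+\frac4{\sqrt k}\Big)\Big\}\le\frac1\kappa.
\]
Lemma~\ref{lem:tv} gives $\TV(P_\mu,P_\nu)\le k\kappa^{-j}\le1/2$. Since $j\lesssim L$, \eqref{eq:lower} and Lemma~\ref{lem:kink} yield
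\begin{align}\label{eq:mainlower}
\cE\ge b\Big[\frac{\epsilon_j(1/2)}4-\frac1{\sqrt k}\Big]\gtrsim\frac b{j^2}\asymp\min\Big\{1,\frac{\log^2(1+\sqrt\tau)}{L^2}\Big\}.
\end{align}
For $k\le k_0$, take $r=1$ and let $\mu,\nu$ be the point masses at $0$ and $b$. Lemma~\ref{lem:tv} with $j=0$ gives $\TV\le1/2$. Then \eqref{eq:lecam}, with $\varsigma=0$ and $\theta=b/2$, gives $\cE\gtrsim b$. This has the same order as the right side of \eqref{eq:mainlower}.
\end{proof}

In particular, as $k\to\infty$, the curve can be estimated consistently if and only if $n\ge\sqrt{pk}\,k^{-o(1)}$. This is compatible with $n=o(p)$ even when $p=k$. Below the threshold, the two bounds agree in the constant as well.

\begin{thm}\label{thm:stair}
Let $k\to\infty$, and let $p\ge k$ and $n\ge1$ vary so that $n=\sqrt{pk}\,k^{-\gamma+o(1)}$. If $\frac1{j+1}<\gamma<\frac1j$ for an integer $j\ge0$, where $1/0=\infty$, then
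\[
\cE(n,p,k)\longrightarrow e_j.
\]
\end{thm}
\begin{proof}
For the upper bound, let $g_\theta$ now be the best approximation of degree $j$ to $\psi_\theta$ on $[0,1]$, and use
\[
\widehat G(\theta)=\frac1n\sum_i\|s_i\|^2-\U[\tr g_\theta(HH^T)].
\]
This is eventually well defined: if $j\ge1$, then $\gamma<1$ and so $n\to\infty$. The bias is at most $ke_j$. Since $|g_\theta|\le2$ on $[0,1]$, the coefficients of $\tr g_\theta(HH^T)$ in terms of $f_0,f_2,\dots,f_{2j}$ are bounded by a constant depending only on $j$. By Lemma~\ref{lem:var}, the expected uniform random error is $O_j(\sqrt{k/n}+(1+\tau)^j)$. This is $o(k)$ because $\gamma j<1$.

For the lower bound, fix $\delta\in(0,1)$ and take $r=\lfloor(1-\delta)k\rfloor$ and $b=1-\delta$. Then $N\ge\delta\sqrt{pk}$. Hence $\beta=b$ eventually, and $\beta_i=O_{j,\delta}(1/\tau)$ for $i\le j$. Lemma~\ref{lem:tv} gives
\[
\TV(P_\mu,P_\nu)=O_{j,\delta}(k\tau^{-j-1})\to0,
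\]
because $\gamma(j+1)>1$. Applying \eqref{eq:lower} at a maximizer of $\epsilon_j$ shows that $\liminf\cE\ge(1-\delta)^2e_j$. Let $\delta\to0$.
\end{proof}

The same proof shows that, for a single water level $\theta\in[0,1]$, the minimax error of estimating $G(\theta)/k$ tends to $\epsilon_j(\theta)$. For $\theta<1$, apply \eqref{eq:lower} at $\theta/b$ and use continuity.

Often only a limited range of rates matters. In that case neither the dimension of the source nor a bound on $\|K_S\|$ relative to its average eigenvalue is needed. Define
\[
\cE^*(n,p,R)=\sup_{k\ge1}\ \inf_{\widehat D}\ \sup_{\tr K_S\le1}\E\sup_{0\le R'\le R}|\widehat D(R')-D(R')|,
\]
where the models are those in \eqref{eq:model}, and $k>p$ is allowed.

\begin{thm}\label{thm:free}
For $n\ge2$ and $1\le R\le p$, with $\tau_R=\sqrt{pR}/n$,
\[
\min\Big\{1,\frac{\log^2(1+\sqrt{\tau_R})}{\log^2(1+R)}\Big\}\lesssim\cE^*(n,p,R)\lesssim\tau_R+\sqrt{R/n}.
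\]
Thus, for a universal constant $C$ and all sufficiently small $\varepsilon$, an error of at most $\varepsilon$ is attained with $C\varepsilon^{-2}\sqrt{pR}$ samples and requires at least $\sqrt{pR}\,(1+R)^{-C\sqrt\varepsilon}$ samples.
\end{thm}
\begin{proof}
By \eqref{eq:D} and von Neumann's trace inequality,
\[
D(R')=\tr K_S-\max\{\tr(AM):\ 0\preceq A\prec I,\ -\log\det(I-A)\le2R'\}.
\]
Every feasible $A$ has $\|A\|_F^2\le\tr A\le2R$. Replace $\tr K_S$ by its empirical estimate, and replace $M$ by $\widehat M=\frac1{n(n-1)}\sum_{i\ne l}Z_iZ_l^T$. The expected uniform error is at most $\sqrt{2/n}+\sqrt{2R}\,\E\|\widehat M-M\|_F$. We have the orthogonal decomposition
\[
\widehat M-M=\frac1n\sum_i(\Xi_iH^T+H\Xi_i^T)+\frac1{n(n-1)}\sum_{i<l}(\Xi_i\Xi_l^T+\Xi_l\Xi_i^T).
\]
Since $\E\|S\|^4\le3$ and $\E\|HX\|^4\le3$, the Cauchy--Schwarz inequality gives
\[
\E\|\Xi_1H^T\|_F^2\le3,\qquad\E[\Xi_1^T\Xi_1]\preceq\E[\|S\|^2XX^T]\preceq3I_p.
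\]
The latter implies $\E\|\Xi_1\Xi_2^T\|_F^2\le9p$. Therefore $\E\|\widehat M-M\|_F^2\lesssim1/n+p/n^2$, which proves the upper bound.

For the lower bound, take $k=\lfloor R\rfloor$. The models used for \eqref{eq:mainlower}, including those for $k\le k_0$, have $K_S=I_k$ and all $\sigma_i\le b$, and the argument concerned only $G(b/2)$. For these models, the infimum in \eqref{eq:G} at $\theta=b/2$ is attained at a rate of at most $(k/2)\log2\le R$. An estimate of $D$ on $[0,R]$ therefore gives an equally accurate estimate of $G(b/2)$. Dividing the source by $\sqrt k$ makes $\tr K_S=1$ and divides $D$ by $k$, so \eqref{eq:mainlower} applies to $\cE^*$.

The sample size statements follow by solving for $n$, using $R/n\le\tau_R$.
\end{proof}

\section{Numerical Examples}
The first two steps of the staircase can be evaluated by hand. The best constant approximation to $\psi_\theta$ has error $\psi_\theta(1)/2$, so $e_0=1/2$. Since $\psi_\theta$ is convex, its best affine approximation error is half the largest gap between the function and its chord. For $0<\theta<1$ this gap occurs at $\sigma=1/(1-\log\theta)$, and
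\[
e_1=\max_{0<\theta<1}\frac\theta2\log\frac1{\theta(1-\log\theta)}\approx0.065.
\]
By \eqref{eq:approx} and Lemma~\ref{lem:kink}, the later steps satisfy $e_j\asymp j^{-2}$.

As an illustration, let $p=k^3$ and $n=k^{\alpha+o(1)}$. Theorems~\ref{thm:rate} and~\ref{thm:stair} give the following limits.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$\alpha$&$(0,1)$&$(1,\frac32)$&$(\frac32,\frac53)$&$(\frac53,\frac74)$&$\cdots$&$[2,\infty)$\\\hline
$\lim\cE$&$1/2$&$\approx0.065$&$e_2$&$e_3$&$\cdots$&$0$
\end{tabular}
\end{center}
For $2\le\alpha<3$ the whole curve is recovered with vanishing error. In the same range, Proposition~\ref{prop:learn} shows that every learned code realizes a vanishing fraction of the possible reduction in distortion, on average over rotations of the observation.

\section{Conclusion}
In the jointly Gaussian model, the iRDF can be estimated from far fewer samples than are needed to learn the reduced distortion measure. The relevant sample size is the geometric mean of the observation dimension and the source dimension, or of the observation dimension and the rate. We have determined the minimax error up to constants, and its exact limit on each step below the threshold. The results assume quadratic distortion and a known observation covariance, and we make no claim that Algorithm~\ref{alg} is computationally efficient when its degree grows. The exact behavior at the jumps $\gamma=1/j$, and the corresponding question for classification models, remain open.

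\end{document}
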